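# THE STRUCTURE OF SEPARABLE RANDOM CLOSED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random closed set is separable if its oriented distance function is a finite sum $\sum_j h_j(x)g_j(\Theta)$. We ask which sets have this property on an open convex window in $\mathbb R^d$, assuming no smoothness of the sets. If the boundary hits each fixed point with probability zero, a separable set is a finite mixture of preimages of random half-spaces under deterministic maps with orthonormal gradients. For a non-constant family with a connected open parameter set and analytic $g_j$, the boundary condition is unnecessary, one map suffices, and the sum can be shortened to $d+1$ terms. On the whole of $\mathbb R^d$, such a family consists of parallel sets, of half-spaces, or of cones around a convex core. For these families we identify the expected set and give confidence regions with a universal quantile.

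*Key words and phrases.* Random closed set, oriented distance function, separability, eikonal equation, rigidity.

## 1. Introduction

Shapes are often averaged through their oriented distance functions (ODFs). For a random closed set (r.c.s.) $\boldsymbol A$ with ODF $b_{\boldsymbol A}$, Jankowski and Stanberry [SJ, JS] study the expected set and expected boundary
$$E[\boldsymbol A]=\{x:E[b_{\boldsymbol A}(x)]\le0\},\qquad E[\partial\boldsymbol A]=\{x:E[b_{\boldsymbol A}(x)]=0\}.$$
They call $\boldsymbol A$ *separable* if, almost surely,
$$b_{\boldsymbol A}(x)\equiv\sum_{j=1}^k h_j(x)g_j(\Theta) \tag{1.1}$$
for a random variable $\Theta$ and deterministic functions $h_j,g_j$. Inference for such sets is finite-dimensional. They are also the sets for which a principal component expansion of the ODF, as used in image segmentation [LGF], terminates.

In this paper, we ask what (1.1) says about the sets themselves. Since $k$ and the $h_j$ are arbitrary, one might expect richer models as $k$ grows. We show instead that the condition is rigid.

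Our first result is that, in an algebraically irreducible family of ODFs spanning a finite-dimensional space, any two gradients meet at a locally constant angle away from the boundary points common to the whole family. Consequently a separable r.c.s. whose boundary hits each point with probability zero is a finite mixture of preimages of random half-spaces.

We then turn to parametric families that satisfy a condition (R), which holds for analytic $g_j$ on a connected open parameter set. Here $k=d+1$ terms always suffice. On $\mathbb R^d$ there are only three types of family: parallel sets, half-spaces, and cones around a convex set. If one member has a non-empty compact boundary in the window, only parallel sets occur.

The closest earlier work is [SJ, JS]. The basic examples there are balls with random radius and random half-planes, and Theorem 4.1 of [SJ] identifies the expected set when the $g_j$ are affine. We know of no earlier structure theorem for (1.1), or bound on $k$. The maps in our representation include Riemannian submersions and the origami maps of [DMP]. They need not be submetries, so the theory of [KL] does not apply. We use the notion of a leaf of a 1-Lipschitz map, and a version of a Lipschitz estimate for leaves, from Ciosmak [Cio].

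Section 2 states the rigidity theorem, and Section 3 the classification. Section 4 draws the statistical consequences, and Section 5 shows that the results are sharp. The proofs are collected in the Appendix.

### 1.1. Notation and Assumptions

The window $\mathcal D\subset\mathbb R^d$ is non-empty, open and convex, and may equal $\mathbb R^d$. A compact convex window is covered by passing to its interior. We write $B_r(x)$ for an open ball and $d_A$ for the distance to $A$.

An *ODF* is the restriction to $\mathcal D$ of $b_A=d_A-d_{A^c}$, where $A\subset\mathbb R^d$ is closed and $\partial A\neq\emptyset$. We use the following standard facts [DZ, CS]. The function $b_A$ is 1-Lipschitz, and $|b_A|=d_{\partial A}$ is locally semiconcave off $\partial A$. If $b_A$ is differentiable at $x\notin\partial A$, then $|\nabla b_A(x)|=1$ and $x-b_A(x)\nabla b_A(x)$ is the nearest point of $\partial A$. On the open segment joining these two points, the gradient exists and equals $\nabla b_A(x)$.

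## 2. Rigidity

**Definition 2.1.** A *folding map* is a locally Lipschitz map $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ on an open subset of $\mathbb R^d$ such that $\nabla\Lambda_1,\dots,\nabla\Lambda_m$ are orthonormal almost everywhere.

Necessarily $m\le d$. Examples are $x\mapsto|x|$, the identity, and $(x_1,x_2)\mapsto(|x_1|,|x_2|)$.

A non-empty subset $S$ of a finite-dimensional real vector space is *irreducible* if, whenever a product of two polynomials vanishes on $S$, one of the factors does.

**Theorem 2.2.** *Let $S$ be an irreducible set of ODFs spanning a finite-dimensional space $V$. Let $N$ be their common zero set, and let $U$ be a connected component of $\mathcal D\setminus N$. Then $\nabla u\cdot\nabla w$ is almost everywhere constant on $U$, for all $u,w\in V$.*

*Consequently there are a folding map $\Lambda:U\to\mathbb R^m$ with components in $V$, and linear maps $\nu:V\to\mathbb R^m$ and $c:V\to\mathbb R$, such that*
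$$u=\nu(u)\cdot\Lambda-c(u)\quad\text{on }U,\qquad u\in V. \tag{2.2}$$
*The vectors $\nu(u)$, $u\in S$, have unit length and span $\mathbb R^m$.*

The following consequence assumes nothing about the functions in (1.1).

**Corollary 2.3.** *Let $\boldsymbol A$ be separable on $\mathcal D$, with $\mathrm{pr}(x\in\partial\boldsymbol A)=0$ for every $x\in\mathcal D$. Then there are finitely many deterministic folding maps $\Lambda^{(i)}$ on $\mathcal D$ such that*
$$b_{\boldsymbol A}=\boldsymbol\nu\cdot\Lambda^{(I)}-\boldsymbol c\quad\text{almost surely},$$
*for a random index $I$, a random unit vector $\boldsymbol\nu$ and a random number $\boldsymbol c$. If moreover $\mathcal D=\mathbb R^d$ and $\boldsymbol A$ is almost surely compact, then $b_{\boldsymbol A}=h^{(I)}-\boldsymbol c$ for finitely many deterministic functions $h^{(i)}$.*

EXAMPLE 1 (flashing discs). Let $\boldsymbol A$ be one of two fixed congruent discs, as in Example 10 of [JS]. Then (1.1) holds with indicator functions $g_1,g_2$. The angle between the two gradients is not constant, so neither irreducibility nor the index $I$ can be omitted. For equally likely overlapping discs the expected set is an ellipse. Thus (1.1) alone does not make the mean resemble the realizations.

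## 3. Classification of Parametric Models

**Definition 3.1.** Let $T\subset\mathbb R^p$ be open and connected. A family $\{A(\theta):\theta\in T\}$ is a *regular separable model* on $\mathcal D$ if
$$b_{A(\theta)}(x)=\sum_{j=1}^kh_j(x)g_j(\theta),\qquad x\in\mathcal D,\ \theta\in T,$$
these ODFs are not all equal, and

(R) the $g_j$ are $C^2$, and any polynomial in $g_1,\dots,g_k$ that vanishes on a non-empty open subset of $T$ vanishes on $T$.

**Remark 3.2.** Condition (R) concerns the parametrization and not the sets. It holds if the $g_j$ are real analytic. If they are only $C^2$, every non-empty open subset of $T$ contains a ball on which (R) holds. Indeed, by Hilbert's basis theorem one can choose the ball so that the ideal of polynomial relations among the $g_j$ is maximal among all such balls.

**Theorem 3.3.** *For a regular separable model there are a folding map $\Lambda:\mathcal D\to\mathbb R^m$ and $C^2$ functions $\nu,c$ on $T$, with $|\nu|=1$, such that*
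$$b_{A(\theta)}(x)=\nu(\theta)\cdot\Lambda(x)-c(\theta),\qquad x\in\mathcal D,\ \theta\in T. \tag{3.3}$$
*In particular, the ODFs of the model span a space of dimension at most $d+1$.*

The next result covers bounded objects seen in full, which is the usual situation in imaging.

**Theorem 3.4.** *Suppose that, in a regular separable model, $\partial A(\theta_0)\cap\mathcal D$ is non-empty and compact for one $\theta_0\in T$. Then $b_{A(\theta)}=h-c(\theta)$ on $\mathcal D$ for a fixed function $h$.*

For such models, the special case treated in Remark 4.9 of [JS] is therefore the only case.

**Theorem 3.5.** *A regular separable model on $\mathcal D=\mathbb R^d$ has one of the following forms.*

1. *(Parallel sets.) $b_{A(\theta)}=h-c(\theta)$ for a fixed function $h$.*
2. *(Half-spaces.) Every $A(\theta)$ is a half-space.*
3. *(Cones.) There is a non-empty closed convex set $N$ of dimension at most $d-2$ such that*
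$$b_{A(\theta)}(x)=d_N(x)\sin\big(\beta(x)-\varphi(\theta)\big),\qquad x\notin N. \tag{3.4}$$
*Here $\beta:\mathbb R^d\setminus N\to\mathbb R/2\pi\mathbb Z$ is continuous and constant along each outward normal ray of $N$. The function $\varphi:T\to\mathbb R$ is continuous, and its range has length at most $\pi/2$.*

In case 3, each $A(\theta)$ is the union of $N$ and some of its normal rays. Not every pair $(N,\beta)$ gives a model, but Section 5 exhibits many that do. We do not know whether a version of Theorem 3.5 for finite mixtures holds for all separable sets, without a smooth parametrization.

## 4. The Expected Set and Confidence Sets

In this section $\boldsymbol A=A(\Theta)$, where the model is regular separable and $\Theta$ has an arbitrary law on $T$. For an IID sample, $\bar b_n(x)$ and $s_n^2(x)$ denote the sample mean and variance of the ODFs at $x$, and $\bar{\boldsymbol A}_n=\{\bar b_n\le0\}$.

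It is remarked in Section 4.4 of [JS] that the mean of a separable set retains the geometry of its realizations. We prove this for regular models on $\mathbb R^d$.

**Corollary 4.1.** *Suppose that $E|b_{\boldsymbol A}(x_0)|<\infty$ for some $x_0\in\mathcal D$, and put $\rho=|E[\nu(\Theta)]|$. Then $|\nabla E[b_{\boldsymbol A}]|=\rho$ almost everywhere.*

*Let $\mathcal D=\mathbb R^d$. In cases 1 and 3 of Theorem 3.5, $\rho\ge1/\sqrt2$ and $E[\boldsymbol A]=A(\theta^*)$ for some $\theta^*\in T$. In case 2, $E[\boldsymbol A]$ is a half-space if $\rho>0$. Whenever $\rho>0$,*
$$E[b_{\boldsymbol A}]=\rho\,b_{E[\boldsymbol A]},$$
*and $b_{\bar{\boldsymbol A}_n}\to b_{E[\boldsymbol A]}$ locally uniformly, almost surely.*

The quantiles in [JS] depend on the model and on the window. Combining the bound $d+1$ with Scheffé's argument [Sch] removes both dependences.

**Corollary 4.2.** *Suppose that $E[b_{\boldsymbol A}(x_0)^2]<\infty$ for some $x_0\in\mathcal D$, and let $q$ be the $1-\alpha$ quantile of $\chi^2_{d+1}$. With asymptotic probability at least $1-\alpha$, the regions*
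$$\{x\in\mathcal D:\bar b_n(x)\le s_n(x)\sqrt{q/n}\},\qquad \{x\in\mathcal D:|\bar b_n(x)|\le s_n(x)\sqrt{q/n}\}$$
*simultaneously contain $E[\boldsymbol A]\cap\mathcal D$ and $E[\partial\boldsymbol A]\cap\mathcal D$, respectively.*

These regions can be computed without knowing $k$, $h_j$ or $g_j$, and $\mathcal D$ may be unbounded.

## 5. Further Examples

Concentric balls realize case 1 of Theorem 3.5. Half-spaces realize case 2 and attain the bound $d+1$.

EXAMPLE 2 (cones over spherical domains). Let $\beta$ be the oriented geodesic distance function of a smoothly bounded closed region in the unit sphere, and suppose that $|\beta|<\pi/2$. For small $|t|$, the function $\beta-t$ is the oriented geodesic distance function of $\{\beta\le t\}$. The cone over this set therefore has ODF
$$|x|\sin\big(\beta(x/|x|)-t\big).$$
This is case 3 with $N=\{0\}$. No symmetry is required.

EXAMPLE 3 (convex cores). Let $K\subset\mathbb R^{d'}$ and $K'\subset\mathbb R^{d''}$ be non-empty closed convex sets with empty interior, and put
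$$u_t(x',x'')=d_K(x')\cos t-d_{K'}(x'')\sin t,\qquad 0<t<\pi/2.$$
This function is 1-Lipschitz. Moving $x'$ and $x''$ along normal rays brings it to zero at unit rate, so it is the ODF of $\{u_t\le0\}$. Here $N=K\times K'$. Thus both bounds in case 3, $d-2$ and $\pi/2$, are attained.

EXAMPLE 4 (eigenvalues). Identify $\mathbb R^d$ with the symmetric $m\times m$ matrices under the Frobenius norm. Let $\Lambda(x)$ list the eigenvalues of $x$ in order; this map is 1-Lipschitz. Let $x_0$ have distinct eigenvalues, and let $\mathcal D=B_\varepsilon(x_0)$ with $\varepsilon$ small. For $|\nu|=1$ and $|c|<\varepsilon$, put
$$u=\nu\cdot(\Lambda-\Lambda(x_0))-c.$$
Moving the eigenvalues along $\pm\nu$ with fixed eigenvectors shows that $u$ is the ODF of $\{u\le0\}$ on $\mathcal D$. Hence Theorem 3.5 fails on bounded windows, where nonlinear folding maps with arbitrarily large $m$ occur.

## Appendix

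### 6.1. Iterated Integrals

Fix $\delta>0$. Consider functions $F(z,r)$ of $r\in[0,\delta]$ and of finitely many variables $z_j\in(-\infty,1/\delta)$. Let $\mathcal F$ be the smallest ring of such functions that contains $1$, $z_j$ and $(1-rz_j)^{-1}$ and is closed under $F\mapsto\int_0^rF(z,s)\,ds$. By induction on the construction, $\mathcal F$ is countable, consists of analytic functions, and is closed under $\partial/\partial z_j$.

Let $\mathcal H$ be the set of all functions $F(z,\cdot)$ with $F\in\mathcal F$ and $z$ fixed. It is a real algebra, closed under taking primitives. Its members are classical hyperlogarithms with real singularities.

**Lemma 6.1.** *If $f_1,\dots,f_d\in\mathcal H$ and $\sum_if_i^2=1$, then every $f_i$ is constant.*

*Proof.* Every $f\in\mathcal H$ continues holomorphically to the upper half-plane. Near each real $r_0$ this continuation is a polynomial in $\log(r-r_0)$ with coefficients meromorphic at $r_0$, and the same holds at infinity with $\log r$. Indeed, these properties hold for the generators and pass to sums and products. They pass to primitives by integration by parts.

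Let $(r_-,r_+)$ be the maximal real interval to which all the $f_i$ continue analytically. They are real there. If $r_+<\infty$, write
$$f_i(r)=\sum_{j=0}^J\phi_{ij}(r)\log^j(r_+-r),$$
where the $\phi_{ij}$ are meromorphic at $r_+$ and real on the real axis, and $J$ is minimal. Powers of the logarithm are linearly independent over the meromorphic functions. If $J\ge1$, the coefficient of $\log^{2J}$ therefore gives $\sum_i\phi_{iJ}^2=0$, contradicting minimality. So the $f_i$ are meromorphic at $r_+$. Since they are bounded on its left, they are analytic there, a contradiction.

Thus $r_+=\infty$, and likewise $r_-=-\infty$. By reflection the $f_i$ are entire. They have polynomial growth and are bounded on $\mathbb R$, so they are constant. □

The next lemma takes the place of higher derivatives, which an ODF need not have.

**Lemma 6.2.** *Let $G$ be a Borel set of full measure in a ball of $\mathbb R^d$, and let $f:G\times[0,\delta]\to\mathbb R$. Suppose that $f(x,\cdot)\in\mathcal H$ for almost every $x$, and that each $f(\cdot,r)$ is almost everywhere differentiable relative to $G$. Then there is a jointly measurable $q$ such that $q(x,\cdot)\in\mathcal H^d$ for almost every $x$ and, for each $r$, $q(\cdot,r)=\nabla_xf(\cdot,r)$ almost everywhere.*

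*Proof.* We first record a covering property. If $\Phi$ is an analytic map from an analytic manifold into a Euclidean space, its domain is a countable union of submanifolds $Y$ such that $\Phi(Y)$ is an embedded submanifold and $\Phi:Y\to\Phi(Y)$ is a submersion. On each component, the rank theorem gives this where the rank is maximal. The remainder lies locally in the zero set of a non-zero analytic function $\chi$, and hence in the countably many hypersurfaces $\{\partial^\gamma\chi=0,\ \nabla\partial^\gamma\chi\ne0\}$. Induction on the dimension completes the covering.

Up to a null set, partition $G$ into sets $G_F$, $F\in\mathcal F$, on which $f(x,\cdot)=F(z(x),\cdot)$. Neither $G_F$ nor $z$ need be measurable. Fix $F$ and finitely many numbers $r_j$, and apply the covering to $\Phi(z)=(F(z,r_j))_j$.

Almost every point of $\{x\in G_F:z(x)\in Y\}$ is a point of outer density one of this set. The map $x\mapsto(f(x,r_j))_j$ sends the set into $\Phi(Y)$. At a density point its derivative, if it exists, takes values in the tangent space of $\Phi(Y)$, and hence in the range of $D\Phi(z(x))$.

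Let $R\subset[0,\delta]$ be countable and dense. We have shown that, for almost every $x\in G_F$ and each $l$, every finite subsystem of the linear equations
$$\zeta\cdot\nabla_zF(z(x),r)=\partial_{x_l}f(x,r),\qquad r\in R,$$
has a solution $\zeta$. There are finitely many unknowns, so the whole system has a solution. Put $q_l(x,r)=\zeta\cdot\nabla_zF(z(x),r)$. Then $q_l(x,\cdot)\in\mathcal H$.

The function $q$ is continuous in $r$ and measurable in $x$ for $r\in R$, so it is jointly measurable. Adding any given $r'$ to $R$ leaves $q(x,\cdot)$ unchanged for almost every $x$, by continuity. This gives the required identity at $r'$. □

### 6.2. Proofs for Section 2

*Proof of Theorem 2.2.* **Step 1: a local basis.** Let $X\subset V$ be the real Zariski closure of $S$, an irreducible algebraic set. Its singular points form a proper algebraic subset. Near a nonsingular point $X$ is an analytic manifold, and every neighbourhood of that point in $X$ is Zariski dense in $X$ [BCR, Sections 2.8 and 3.3].

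Fix $x_0\in U$. By irreducibility, the members of $S$ that are nonsingular in $X$ and non-zero at $x_0$ span $V$. Choose a basis $u_1,\dots,u_k$ among them. Choose $\kappa,\delta>0$ with $\kappa\delta<1$ and $B_{2\delta}(x_0)\subset\mathcal D$ such that, on this ball, $|u_i|>\delta$ and $|u_i|-\kappa|x|^2/2$ is concave for all $i$. Put $B=B_\delta(x_0)$.

Let $G_0\subset B_{2\delta}(x_0)$ be the set where all the $u_i$ are differentiable. For $x\in G_0$, the polynomial $u\mapsto u(x)(|\nabla u(x)|^2-1)$ vanishes on $S$. By irreducibility,
$$|\nabla u(x)|=1,\qquad u\in X,\ x\in G_0. \tag{A-1}$$
By Alexandrov's theorem [RW, Theorem 13.51], there is a Borel set $G\subset B\cap G_0$ of full measure in $B$ on which all the $\nabla u_i$ are differentiable relative to $G_0$. Their derivatives are symmetric, and are the densities of the absolutely continuous parts of the distributional Hessians.

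**Step 2: gradients along normal segments.** Fix $i$. For $x\in G$ and $0\le r\le\delta$, put
$$n(x)=\nabla|u_i|(x),\qquad M(x)=Dn(x),\qquad \psi_r(x)=x-rn(x).$$
Semiconcavity gives $M\le\kappa I$ and $|\psi_r(x)-\psi_r(x')|\ge(1-\kappa\delta)|x-x'|$. Hence preimages of null sets under $\psi_r$ are null. For each $r$ and almost every $x$, we thus have $\psi_r(x)\in G_0$ and, for all $u\in V$,
$$\begin{aligned}\partial_r[u(\psi_r(x))]&=-n(x)\cdot\nabla u(\psi_r(x)),\\ \nabla_x[u(\psi_r(x))]&=(I-rM(x))\nabla u(\psi_r(x)).\end{aligned}\tag{A-2}$$

Parametrize a neighbourhood of $u_i$ in $X$ by a convergent power series $\sum_\gamma t^\gamma a_\gamma$, with multi-indices $\gamma$, coefficients $a_\gamma\in V$ and $a_0=u_i$. By Zariski density the $a_\gamma$ span $V$. Comparing coefficients in (A-1) gives, on $G_0$,
$$2\nabla a_0\cdot\nabla a_\gamma=-\sum_{0<\eta<\gamma}\nabla a_\eta\cdot\nabla a_{\gamma-\eta},\qquad\gamma\ne0. \tag{A-3}$$

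We claim that, for almost every $x$, the function $r\mapsto\nabla a_\gamma(\psi_r(x))$ agrees almost everywhere with a member of $\mathcal H^d$. For $\gamma=0$ it is the constant $\pm n(x)$. Suppose that the claim holds for all smaller indices. By (A-3), the first identity in (A-2) and Fubini's theorem, the Lipschitz function $r\mapsto a_\gamma(\psi_r(x))$ has its derivative in $\mathcal H$. It therefore belongs to $\mathcal H$. Now apply Lemma 6.2 and the second identity in (A-2). The entries of $(I-rM(x))^{-1}$ lie in $\mathcal H$, because $M(x)$ is symmetric with eigenvalues below $1/\delta$. This proves the claim.

By linearity the claim holds with any $u_j$ in place of $a_\gamma$. By (A-1) and Lemma 6.1, for almost every $x$ the function $r\mapsto\nabla u_j(x-rn(x))$ is almost everywhere constant. Letting $r\to0$ gives $D^2u_j(x)n(x)=0$. Since $i$ and $j$ were arbitrary,
$$D^2u\,\nabla w=0\quad\text{almost everywhere in }B,\qquad u,w\in V. \tag{A-4}$$

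**Step 3: the singular parts.** The map $\mathbf p=(\nabla u_1,\dots,\nabla u_k)$ is bounded and locally of bounded variation on $B$. We use the chain rule [AFP, Theorem 3.96]. For a smooth function of $\mathbf p$, the absolutely continuous and Cantor parts of the derivative obey the ordinary chain rule, evaluated at the approximate limit of $\mathbf p$. The jump part is given by the difference of the values at the two traces.

By (A-4), the absolutely continuous part of $D(\nabla u\cdot\nabla w)$ vanishes.

At a jump point of $\mathbf p$ with unit normal $\xi$, let $p^\pm(u)$ be the traces of $\nabla u$; they are linear in $u$. Distributional Hessians are symmetric. Hence, outside a set of zero $(d-1)$-dimensional measure, $p^+(u)-p^-(u)=\lambda(u)\xi$ for a non-zero linear functional $\lambda$ on $V$. By (A-1),
$$\lambda(u)\ \xi\cdot\big(p^+(u)+p^-(u)\big)=0,\qquad u\in X.$$
As $X$ is irreducible and spans $V$, the second factor vanishes on $V$. So $p^+(u)$ is the reflection of $p^-(u)$ in $\xi^\perp$ for every $u$, and $\nabla u\cdot\nabla w$ does not jump.

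Let $\mu$ be the variation measure of the Cantor part $D^c\mathbf p$. Alberti's theorem [Alb] states that the density of $D^c\mathbf p$ with respect to $\mu$ has rank one almost everywhere. Together with symmetry, this gives
$$D^c\nabla u=\lambda(u)\,\xi\otimes\xi\,\mu,$$
where the unit vector $\xi$ and the non-zero linear functional $\lambda$ depend on the point. Let $p(u)$ be the approximate limit of $\nabla u$. Apply the chain rule to (A-1) for a countable dense set of $u\in X$. At $\mu$-almost every point we obtain $\lambda(u)\,\xi\cdot p(u)=0$ on $X$. Irreducibility gives $\xi\cdot p(u)=0$ on $V$, and therefore
$$D^c(\nabla u\cdot\nabla w)=\big(\lambda(u)\,\xi\cdot p(w)+\lambda(w)\,\xi\cdot p(u)\big)\,\xi\,\mu=0.$$
Thus $\nabla u\cdot\nabla w$ is almost everywhere constant on $B$, and by connectedness on $U$.

**Step 4: the representation.** Denote the constant by $\langle u,w\rangle$. This form is positive semidefinite, has rank $m\le d$, and satisfies $\langle u,u\rangle=1$ on $S$. Choose $\Lambda_1,\dots,\Lambda_m\in V$ orthonormal for it, and put $\nu_i(u)=\langle u,\Lambda_i\rangle$. Then $u-\nu(u)\cdot\Lambda$ has zero gradient on $U$, which gives (2.2). Finally, $|\nu(u)|^2=\langle u,u\rangle$ and $\nu$ is onto. □

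*Proof of Corollary 2.3.* Let $S_0$ be the set of ODFs in the span of $h_1,\dots,h_k$. Its Zariski closure has finitely many irreducible components $X_i$. Each $S_0\cap X_i$ is Zariski dense in $X_i$, and so is irreducible. Let $I$ be the first index with $b_{\boldsymbol A}\in X_I$. It is measurable, because point evaluations span the dual of any finite-dimensional function space.

If $\mathrm{pr}(I=i)>0$, the hypothesis shows that $S_0\cap X_i$ has no common zero. Theorem 2.2 then applies with $U=\mathcal D$.

In the compact case, include in $S_0$ only the ODFs of compact sets. For these, $\nabla u(x)-x/|x|\to0$ as $|x|\to\infty$. The constant $\nabla u\cdot\nabla w$ therefore equals one for $u,w\in S_0\cap X_i$, and $u-w$ is constant. □

### 6.3. Leaves

Fix a regular separable model and write $u_\theta=b_{A(\theta)}$. The set $S=\{u_\theta\}$ is irreducible. Indeed, if a product of two polynomials vanishes on $S$ and the first factor does not, then the second vanishes for an open set of $\theta$, and (R) applies.

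Choose a component $U$ of $\mathcal D\setminus N$ on which $u_\theta$ depends on $\theta$. By Theorem 2.2,
$$u_\theta=\ell_\theta\circ\Lambda\ \text{ on }U,\qquad \ell_\theta(y)=\nu_\theta\cdot y-c_\theta.$$
Here $\nu_\theta$ and $c_\theta$ are linear in $g(\theta)$, and the unit vectors $\nu_\theta$ span $\mathbb R^m$. Let $P_\theta$ be the orthogonal projection onto $H_\theta=\{\ell_\theta=0\}$.

If $U\ne\mathcal D$, all members of $V$ vanish on the non-empty set $\partial U\cap\mathcal D$, so $c\equiv0$. In that case extend $\Lambda$ by zero outside $U$. In either case $\Lambda$ is 1-Lipschitz on $\mathcal D$.

For an affine isometric embedding $\iota:\mathbb R^m\to\mathbb R^d$, with linear part $\iota_*$, define
$$C_\iota=\{y\in\iota^{-1}(\mathcal D):\Lambda(\iota y)=y\}.$$
As the fixed-point set of a 1-Lipschitz map, $C_\iota$ is convex and relatively closed in $\iota^{-1}(\mathcal D)$. We call $\iota$ a *leaf* if $C_\iota$ has non-empty interior, and we say that it passes through the points of $\iota(C_\iota)$.

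**Lemma 6.3.**

1. *Let $\iota$ be a leaf and $y\in C_\iota$. Every $y'\in[y,P_\theta y]$ with $\iota y'\in\mathcal D$ belongs to $C_\iota$.*
2. *Let $x_n\to x\in U$, where $D\Lambda(x_n)$ exists and has orthonormal rows, and suppose that $D\Lambda(x_n)^T\to J$. Then $\iota y=x+J(y-\Lambda(x))$ is a leaf. In particular, a leaf passes through every point of $U$.*

*Proof.* Let $\iota$ be any affine isometric embedding, and let $y\in C_\iota$ with $\ell_\theta(y)\ne0$. Then $\iota y\in U$. We first prove the conclusion of part 1 under the assumption
$$\nabla u_\theta(\iota y)=\iota_*\nu_\theta. \tag{A-5}$$
The point of $\partial A(\theta)$ nearest to $\iota y$ is then $\iota P_\theta y$. On $[y,y']$ we have $u_\theta\circ\iota=\ell_\theta$, so $\iota([y,y'))\subset U$. By continuity $\ell_\theta(\Lambda(\iota y'))=\ell_\theta(y')$. Since also $|\Lambda(\iota y')-y|\le|y'-y|$, we get $\Lambda(\iota y')=y'$.

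A 1-Lipschitz function is differentiable at interior points of a segment on which it has unit slope. Hence (A-5) holds at interior points of $C_\iota$ outside $H_\theta$. For a leaf these points are dense in $C_\iota$, which proves part 1.

For part 2, irreducibility provides $\theta_1,\dots,\theta_m$ with $u_{\theta_i}(x)\ne0$ and the $\nu_{\theta_i}$ independent. The embeddings $\iota_ny=x_n+D\Lambda(x_n)^T(y-\Lambda(x_n))$ satisfy (A-5) at $\Lambda(x_n)$. So, for a fixed $\varepsilon>0$ and large $n$, the set $C_{\iota_n}$ contains $\Lambda(x_n)$ and the points $\Lambda(x_n)-\varepsilon\,\mathrm{sgn}(u_{\theta_i}(x))\nu_{\theta_i}$. In the limit, $C_\iota$ contains a non-degenerate simplex. □

Let $W$ be the set of $y$ for which some $\theta$ satisfies $\ell_\theta(y)=0$ and $\nabla_\theta\ell_\theta(y)\ne0$. It is open by the implicit function theorem. Also $\Lambda^{-1}(W)\subset U$, because $0\notin W$ when $c\equiv0$.

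**Lemma 6.4.** *For every leaf $\iota$, each point of $C_\iota\cap W$ is an interior point of $C_\iota$.*

*Proof.* Let $z\in\mathcal D$ with $y_0=\Lambda(z)\in W$. Choose $\theta_0$ and a direction $e$ such that $\ell_{\theta_0}(y_0)=0$ and $e\cdot\nabla_\theta\ell_{\theta_0}(y_0)\ne0$. Write $\ell_t,\nu_t$ for the values at $\theta_0+te$.

**Step 1: a flow that preserves the leaves.** Choose $\varepsilon$ so small that $B_{4\varepsilon}(z)\subset U$ and that on $B_{2\varepsilon}(y_0)$ there is a $C^2$ function $\tau$ with
$$\tau(y_0)=0,\qquad\ell_{\tau(y)}(y)=0,\qquad\partial_t\ell_t(y)|_{t=\tau(y)}\ne0.$$
Let $R_s$ be the flow of the unit vector field $Y(y)=\nu_{\tau(y)}$. Note that $Y\cdot\nabla\tau=-1/\partial_t\ell\ne0$.

Let $\iota$ be a leaf through a point of $B_\varepsilon(z)$. Then $\iota(B_{2\varepsilon}(y_0))\subset\mathcal D$. For $y\in C_\iota\cap B_{2\varepsilon}(y_0)$, the number $\ell_t(y)$ changes sign at $t=\tau(y)$. Letting $t\to\tau(y)$ from each side in Lemma 6.3(1), we find that both $Y(y)$ and $-Y(y)$ lie in the tangent cone of $C_\iota$ at $y$.

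A relatively closed set is forward invariant under a locally Lipschitz field that lies in its tangent cone at each of its points [Bre]. Therefore
$$R_s\big(C_\iota\cap B_\varepsilon(y_0)\big)\subset C_\iota,\qquad|s|<\varepsilon.$$
For small $|s|$ the map $R_{-s}$ is $C^1$-close to the identity, so
$$(R_{-s}y-R_{-s}y')\cdot(y-y')>0\quad\text{for distinct }y,y'\in B_\varepsilon(y_0). \tag{A-6}$$

**Step 2: only one leaf passes through $z$.** Let $\iota,\iota'$ be leaves through $z$. For small $|s|$ put
$$y_1=R_sy_0,\quad a=\iota y_1,\quad a'=\iota'y_1,\quad x=\tfrac12(a+a'),\quad\sigma=\tfrac12|a-a'|.$$
Take a leaf $\iota''$ through $x$, and put $y_2=\Lambda(x)$, $y_3=R_{-s}y_2$ and $z'=\iota''y_3$. By Step 1, $\Lambda(a)=\Lambda(a')=y_1$ and $\Lambda(z')=y_3$. The parallelogram law and the Lipschitz property give
$$|y_0-y_1|^2=|z-x|^2+\sigma^2\ge|y_0-y_2|^2+\sigma^2,$$
$$|y_3-y_2|^2+\sigma^2=\tfrac12\big(|z'-a|^2+|z'-a'|^2\big)\ge|y_3-y_1|^2.$$
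Adding these inequalities yields $(y_3-y_0)\cdot(y_2-y_1)\le0$. By (A-6), $y_2=y_1$, and then the first inequality gives $\sigma=0$.

Thus $\iota R_sy_0=\iota'R_sy_0$ for small $|s|$. Differentiating, and using $Y\cdot\nabla\tau\ne0$, we obtain $(\iota_*-\iota'_*)\nu_{\theta_0+te}=0$ for small $|t|$. This holds for an open set of directions $e$. By Baire's theorem, the zero set of $\theta\mapsto(\iota_*-\iota'_*)\nu_\theta$ has an interior point. By (R) it is all of $T$, so $\iota=\iota'$.

**Step 3: the leaf extends in all directions.** By Step 2 and Lemma 6.3(2), the almost everywhere defined derivative $D\Lambda$ extends continuously to $\Lambda^{-1}(W)$. So $\Lambda$ is $C^1$ there, and $D\Lambda(z)^T=\iota_*$ for the leaf through $z$.

For a unit vector $v$, Peano's theorem gives an integral curve $\gamma$ of $D\Lambda^Tv$ with $\gamma(0)=z$. It has unit speed, and $\Lambda(\gamma(s))=y_0+sv$. As $\Lambda$ is 1-Lipschitz, $\gamma$ is straight, so $\gamma(s)=\iota(y_0+sv)$. Hence $y_0+sv\in C_\iota$ for small $|s|$. Since $v$ was arbitrary and $C_\iota$ is convex, $y_0$ is an interior point. □

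Suppose that $m\ge2$. By (R), the open set $T'=\{\theta:D_\theta\nu\ne0\}$ is dense in $T$. For $\theta\in T'$ let
$$K_\theta=\{y\in H_\theta:\nabla_\theta\ell_\theta(y)=0\}.$$
The derivatives of $\nu$ are orthogonal to $\nu$, so $K_\theta$ is empty or an affine subspace of dimension at most $m-2$. Since $H_\theta\setminus K_\theta\subset W$, Lemma 6.4 shows that, for every leaf,
$$C_\iota\text{ contains each component of }(H_\theta\setminus K_\theta)\cap\iota^{-1}(\mathcal D)\text{ that it meets.} \tag{A-7}$$

### 6.4. Proofs for Sections 3 and 4

*Proof of Theorem 3.3.* There is nothing to prove if $U=\mathcal D$. Otherwise $c\equiv0$. Then $m\ge2$, since for $m=1$ the continuous function $\nu_\theta=\pm1$ would be constant, and $u_\theta$ would not depend on $\theta$ in $U$.

We first show that each $p\in\partial U\cap\mathcal D$ equals $\iota(0)$ for some leaf. Take $x_n\in U$ tending to $p$, and leaves $\iota_n$ through $x_n$. Since $\Lambda(x_n)\to0$, a subsequence converges to an embedding $\iota$ with $\iota(0)=p$. For some $\varepsilon>0$ and all large $n$, both $\iota$ and $\iota_n$ map $B_\varepsilon(0)$ into $\mathcal D$, and $C_{\iota_n}\cap B_\varepsilon(0)$ has an interior point.

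Fix two values $\theta\in T'$ with distinct hyperplanes $H_\theta$. The linear projections $P_\theta$ preserve $B_\varepsilon(0)$. By Lemma 6.3(1) and (A-7), $C_{\iota_n}$ contains a component of $(H_\theta\setminus K_\theta)\cap B_\varepsilon(0)$ for both values. Each of these sets has at most two components, so the same is true of $C_\iota$. By convexity, $\iota$ is a leaf.

We next bound the dimension of the set of points $\iota(0)$, using an estimate of the kind in [Cio, Lemma 3]. Fix a closed ball $B\subset\mathbb R^m$, with concentric double $2B$. Let $\mathcal L$ be the set of leaves with $C_\iota\supset2B$. For $\iota,\iota'\in\mathcal L$, the function
$$Q(y,y')=|\iota y-\iota'y'|^2-|y-y'|^2$$
is non-negative on $2B\times2B$ and affine in each variable separately. A non-negative affine function on $2B$ varies by a factor of at most three on $B$. Hence, for $y,y',y''\in B$,
$$|\iota y''-\iota'y''|^2=Q(y'',y'')\le9\,Q(y,y')\le9\,|\iota y-\iota'y'|^2.$$
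Since $\iota-\iota'$ is affine, it follows that
$$|\iota(0)-\iota'(0)|+|y-y'|\le L_B\,|\iota y-\iota'y'|$$
for a constant $L_B$. So $\{\iota(0):\iota\in\mathcal L\}\times B$ is a Lipschitz image of a subset of $\mathbb R^d$. The first factor is $\sigma$-compact, and Hausdorff dimension is superadditive under products [Mat, Theorem 8.10]. That factor therefore has dimension at most $d-m$.

Countably many balls $B$ account for all leaves. Thus $\partial U\cap\mathcal D$ has dimension at most $d-2$, and cannot disconnect $\mathcal D$. It follows that $\mathcal D\setminus U=\partial U\cap\mathcal D=N$, a null set. So $\Lambda$ is a folding map on $\mathcal D$, and (3.3) holds everywhere. □

*Proof of Theorem 3.4.* It suffices to exclude $m\ge2$. Let $O$ be the open $\varepsilon$-neighbourhood of $Z=\partial A(\theta_0)\cap\mathcal D$, with $\overline O\subset\mathcal D$. Since $U$ is dense, there is $x\in U$ with $d_Z(x)<\varepsilon/3$. Take a leaf $\iota$ through $x$. Choose $\theta\in T'$ so close to $\theta_0$ that $|u_\theta(x)|<\varepsilon/3$ and $u_\theta$ has no zero on $\partial O$.

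Projecting interior points of $C_\iota$ near $\Lambda(x)$, we find $y\in C_\iota\cap(H_\theta\setminus K_\theta)$ with $\iota y\in O$. Follow a half-line in $H_\theta\setminus K_\theta$ from $y$ until its image first meets $\partial O$. By (A-7) this segment lies in $C_\iota$. So $u_\theta$ has a zero on $\partial O$, a contradiction. □

*Proof of Theorem 3.5.* If $m=1$ we are in case 1, so let $m\ge2$.

Suppose that $C_\iota=\mathbb R^m$ for some leaf. For each $x$, the function $y\mapsto|x-\iota y|^2-|\Lambda(x)-y|^2$ is affine and non-negative on $\mathbb R^m$, and so is constant. This gives $\Lambda(x)=\iota_*^T(x-\iota(0))$. Every $u_\theta$ is then affine, which is case 2. From now on assume that no $C_\iota$ equals $\mathbb R^m$.

**Step 1: $m=2$.** Let $C=C_\iota$ for any leaf. Let $L\ne\mathbb R^m$ be its lineality space, that is, the largest subspace with $C+L=C$. For $\theta\in T'$, Lemma 6.3 gives $P_\theta C=C\cap H_\theta$, and this set has non-empty interior in $H_\theta$. By (A-7) there are two possibilities.

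- $C\cap H_\theta=H_\theta$. Then $L=\nu_\theta^\perp$.
- $\dim K_\theta=m-2$, and $C\cap H_\theta$ is a closed half of $H_\theta$ bounded by $K_\theta$. Then $L$ contains the direction space $L_\theta$ of $K_\theta$, and its projection onto $\nu_\theta^\perp$ lies in $L_\theta$. So $L=L_\theta$ or $L=L_\theta\oplus\mathbb R\nu_\theta$.

In every case $\dim L\ge m-2$ and $\nu_\theta\in L\cup L^\perp$. Since $T'$ is dense and $T$ is connected, the unit vectors $\nu_\theta$ all lie in $L$ or all lie in $L^\perp$. They span $\mathbb R^m$, so $L=\{0\}$ and $m=2$. Only the second possibility remains, and
$$K_\theta=\{e_\theta\},\qquad P_\theta C=C\cap H_\theta=e_\theta+\mathbb R_+w_\theta,\qquad\theta\in T', \tag{A-8}$$
for a unit vector $w_\theta\perp\nu_\theta$ whose sign may depend on the leaf.

**Step 2: the lines $H_\theta$ are concurrent.** Locally in $T'$, the point $e_\theta$ solves a non-singular linear system $\ell_\theta=\partial_{\theta_j}\ell_\theta=0$. So it is $C^1$ in $\theta$. Differentiating $\ell_\theta(e_\theta)=0$ shows that the derivatives of $e_\theta$ are orthogonal to $\nu_\theta$.

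Every $e_{\theta'}$ lies in $C$. By (A-8), the function $\theta'\mapsto w_\theta\cdot e_{\theta'}$ is therefore minimal at $\theta'=\theta$. So the derivatives of $e_\theta$ are also orthogonal to $w_\theta$, and $e_\theta$ is locally constant.

Let $e$ be one of its values. By (R), $\ell_\theta(e)=0$ for all $\theta\in T$. Then $\iota(e)\in N$, so $U\ne\mathcal D$ and $c\equiv0$. It follows that $e_\theta=0$ for all $\theta\in T'$ and that $N=\Lambda^{-1}(0)$. By the proof of Theorem 3.3, $\dim N\le d-2$.

**Step 3: $N$ is convex.** Fix $\theta\in T'$, and put $f=|w_\theta\cdot\Lambda|$. Let $x=\iota y\in U$ with $y\in C_\iota$, and give $w_\theta$ the sign belonging to this leaf. By (A-8), $w_\theta\cdot y\ge0$ and $w_\theta$ is a recession direction of $C_\iota$. Thus $f(x+r\iota_*w_\theta)=f(x)+r$ for all $r\ge0$. Using the Lipschitz property and letting $r\to\infty$, we get
$$f(x')\ge f(x)+\iota_*w_\theta\cdot(x'-x),\qquad x'\in\mathbb R^d.$$
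As $U$ is dense, $f$ is convex, and so is its zero set. The set $N$ is the intersection of two such zero sets with non-parallel $w_\theta$.

**Step 4: the formula.** The Lipschitz property gives $|\Lambda|\le d_N$. For a leaf $\iota$ through $x\notin N$, the point $\iota(0)\in N$ is at distance $|\Lambda(x)|$ from $x$. So $|\Lambda|=d_N$, and $\iota(0)$ is the projection of $x$ onto $N$. The map $\Lambda$ is affine on $[\iota(0),x]$. Therefore $\Lambda=d_N(\cos\beta,\sin\beta)$, with $\beta$ constant on normal rays.

For a fixed leaf, (A-8) gives $w_\theta\cdot w_{\theta'}\ge0$ for all $\theta,\theta'\in T'$. So the $w_\theta$ lie in a closed arc of length $\pi/2$, and the $\nu_\theta$ lie in two opposite closed arcs of that length. By density and connectedness, all the $\nu_\theta$, $\theta\in T$, lie in one of the two. Writing $\nu_\theta=(-\sin\varphi(\theta),\cos\varphi(\theta))$ gives (3.4). □

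*Proof of Corollary 4.1.* By (3.3), $E[b_{\boldsymbol A}]=E[\nu(\Theta)]\cdot\Lambda-E[c(\Theta)]$. This gives the gradient formula and the assertions in case 2.

The mean of an integrable random vector with values in a convex set lies in that set. In case 1, therefore, $E[c(\Theta)]=c(\theta^*)$ for some $\theta^*$, and $\rho=1$. In case 3, the set $\{re^{i\varphi(\theta)}:r>0,\ \theta\in T\}$ is a convex sector of angle at most $\pi/2$. Hence $E[e^{i\varphi(\Theta)}]=re^{i\varphi(\theta^*)}$ with $r\ge\cos(\pi/4)$. By (3.4), $E[b_{\boldsymbol A}]=r\,b_{A(\theta^*)}$, and the gradient formula gives $r=\rho$.

Applied to the empirical law, these results give $\bar b_n=\rho_nb_{\bar{\boldsymbol A}_n}$ whenever the empirical value $\rho_n$ is positive. By the strong law, $\rho_n\to\rho$ and $\bar b_n\to E[b_{\boldsymbol A}]$ locally uniformly. □

*Proof of Corollary 4.2.* The claim is trivial if $b_{\boldsymbol A}$ is almost surely constant. Otherwise, Theorem 3.3 gives $b_{\boldsymbol A}(x)-E[b_{\boldsymbol A}(x)]=\xi\cdot v(x)$, where $v$ is deterministic and $\xi$ is a centred random vector of dimension $j\le d+1$ with non-singular covariance. Let $\bar\xi_n$ and $\widehat\Sigma_n$ be its sample mean and covariance. For large $n$, the Cauchy–Schwarz inequality gives
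$$n\big(\bar b_n(x)-E[b_{\boldsymbol A}(x)]\big)^2\le\big(n\,\bar\xi_n^{\,T}\widehat\Sigma_n^{-1}\bar\xi_n\big)\,s_n^2(x)\quad\text{for all }x\in\mathcal D.$$
The first factor on the right converges in law to $\chi^2_j$, which is stochastically no larger than $\chi^2_{d+1}$. □
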